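# An $OPT+1$ algorithm for cutting stock in time $d^{O(d)}L^{O(1)}$ without the modified integer round-up property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that packs every cutting stock instance with $d$ object types and encoding length $L$ into at most $OPT+1$ bins in time $d^{O(d)}L^{O(1)}$. It solves the Gilmore–Gomory linear program once and then performs $d^{O(d)}$ arithmetic operations. Jansen and Solis-Oba obtained this dependence on $d$ by assuming the modified integer round-up property, which has since been disproved. The previous unconditional bounds are doubly exponential in $d$. Under the Exponential Time Hypothesis our exponent is optimal up to a factor $O(\log d)$. The bound $d^{O(d)}L^{O(1)}$ extends to bins with arbitrarily many resource constraints, where the same hypothesis rules out time $2^{o(d\log d)}L^{O(1)}$.

## 1 Introduction

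An instance $I$ of the *cutting stock problem* consists of $d$ object types, where type $j$ has a rational length $0<s_j\le 1$ and a multiplicity $n_j$. The $n=n_1+\dots+n_d\ge1$ objects are to be packed into as few unit bins as possible, and $OPT$ denotes this minimum. This is bin packing with the multiplicities written in binary, so the encoding length $L$ of an instance can be logarithmic in $n$. We treat $d\ge 2$ as a parameter. All constants hidden in $O(\cdot)$ are absolute.

In 1961 Gilmore and Gomory [8] modeled the problem by an integer program with one variable for each way of filling a bin. In 1995 Scheithauer and Terno [23] conjectured that its linear relaxation always satisfies $OPT\le\lceil \mathrm{LP}(I)\rceil+1$. This inequality is the *modified integer round-up property* (MIRUP).

In 2010 Jansen and Solis-Oba gave two algorithms that use at most $OPT+1$ bins. The first [17] is unconditional and takes time $d^{O(d2^d)}2^{O(8^d)}\log^{11}n$. The second [18] takes time $d^{O(d)}\log^7n$, but it opens only $\lceil \mathrm{LP}(I)\rceil+1$ bins and so depends on MIRUP. In 2026 a preprint of OpenAI [22] disproved MIRUP. It shows that the additive gap is unbounded, and that every constant additive error is NP-hard to achieve when $d$ is unrestricted. Doron-Arad [5] obtained such results with all lengths close to $1/3$.

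For the exact problem, Goemans and Rothvoss [9] gave an algorithm with running time $L^{2^{O(d)}}$ in 2014. In 2026 Koana and Kumabe [21] achieved $2^{d^{O(d)}}L^{O(1)}$, and Jansen, Ohnesorge and Schumacher [15] achieved $2^{2^{O(d)}}L^{O(1)}$. Jansen, Ohnesorge and Pirotton [13] proved that exact algorithms need doubly exponential time under the Exponential Time Hypothesis (ETH). They also proved [14] that some packing into $OPT+1$ bins uses only $O(d)$ distinct configurations. Combined directly with the $d^d$ residue classes of [21], this structural result leaves $d^{\Theta(d^2)}$ choices of classes to enumerate.

To our knowledge, the best unconditional running time stated so far for $OPT+1$ bins is $2^{2^{O(d)}}L^{O(1)}$, the same as for the exact problem. We reduce it to $d^{O(d)}L^{O(1)}$. Like the algorithm of [18], ours solves the linear relaxation once and then performs $d^{O(d)}$ operations, so the theorem of [18] holds without its hypothesis. More generally, in time $(d/\varepsilon)^{O(d)}L^{O(1)}$ we pack everything except objects of total length at most $\varepsilon$ into at most $OPT$ bins. Section 3 contains the extension to several resources and the lower bounds.

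Several ingredients come from earlier work:

- Mixed integer programs were used for this problem in [17]. Our dynamic program and our treatment of small objects follow [18].
- The exchange in Section 2.3 uses the pigeonhole argument of Eisenbrand and Shmonin [6] and a choice of signs as in Bárány and Grinberg [1]. Related halving and doubling steps appear in [14, 16].
- The plan of guessing a remainder and then either shrinking the search space or averaging is inspired by Dadush, Eisenbrand and Rothvoss [4].
- Our 1-free sets are the dissociated sets of additive combinatorics [25].

The main new step is a relaxation with only $O(d)$ integer variables, from whose solutions we build a fractional packing that can be rounded by changing polynomially many bins.

## 2 The Algorithm

A *configuration* is a vector $C\in\mathbb Z_{\ge0}^d$ with $\sum_j s_jC_j\le1$. Let $\mathcal C$ be the set of configurations, including the zero vector. For $x\in\mathbb R_{\ge0}^{\mathcal C}$ write $|x|=\sum_Cx_C$ and $Ax=\sum_Cx_CC$. Such vectors are stored as lists of their nonzero entries. With $N=(n_1,\dots,n_d)$, the program of Gilmore and Gomory is

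$$\mathrm{IP}:\qquad \min\ |x|\quad\text{s.t.}\quad Ax\ge N,\quad x\in\mathbb Z_{\ge0}^{\mathcal C},$$

and LP is its linear relaxation.

We call any $z\in\mathbb Z_{\ge0}^{\mathcal C}$ a *packing* and view it as a collection of $|z|$ bins. It leaves $\max\{0,n_j-(Az)_j\}$ objects of type $j$ unpacked. Fix $\varepsilon$ such that $1/\varepsilon$ is a positive integer. An *$\varepsilon$-solution* is a packing with at most $OPT$ bins whose unpacked objects have total length at most $\varepsilon$. One more bin completes an $\varepsilon$-solution to a solution of IP.

We use the following results. All the algorithms in them are deterministic.

- **(T1)** [19] An integer linear program with $k$ variables can be solved in time $k^{O(k)}$ times a polynomial in its encoding length.
- **(T2)** [10, Theorems 6.4.9 and 6.5.11] For rational polytopes with a known bound on the encoding length of their vertices, linear optimization and strong separation reduce to each other in oracle-polynomial time. With either oracle, a rational point of the polytope can be written as a convex combination of affinely independent vertices in oracle-polynomial time.
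- **(T3)** [3, Chapter 7] Given such a polytope in $\mathbb R^k$ by a strong separation oracle, one can find an integer point in it, or decide that there is none, in $k^{O(k)}$ times oracle-polynomial time. (See also [11, Theorem E.1], where the factor is $2^{O(k)}$.)
- **(T4)** [2] Let $Ey\le e$ be a system in $k$ variables that has an integer solution. If $E$ is integral and all its subdeterminants are at most $\Delta$ in absolute value, then every real solution is within $\ell_\infty$-distance $k\Delta$ of an integer solution.
- **(T5)** [7] Given $w\in\mathbb Q^k$ and an integer $D\ge 2$, one can compute $\bar w\in\mathbb Z^k$ with $\operatorname{sign}(\bar w\cdot a)=\operatorname{sign}(w\cdot a)$ for all $a\in\mathbb Z^k$ with $\|a\|_1\le D$. The encoding length of $\bar w$ and the number of arithmetic operations are polynomial in $k$ and $\log D$. The bit complexity is polynomial in the input length.

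We first solve an easier task. If a demand vector $b$ can be covered by $m$ bins, we nearly cover $qb$ with $qm$ bins, where $q$ is polynomial in $d/\varepsilon$ (Sections 2.1 and 2.2). We then show that every packing is close to $q$ copies of one packing together with a few further bins, which we can guess (Section 2.3). Finally, we use LP to reduce any instance to one whose size depends only on $d$ and $\varepsilon$ (Section 2.4).

### 2.1 Rounding a Fractional Packing

Let $p$ be the least power of two with $p\ge400d^2/\varepsilon$, and let $q=p^4$. For $v\in\mathbb R^d$ put $\|v\|=\max_js_j|v_j|$. Let $\sigma=(1/s_1,\dots,1/s_d)$, so that $\|v\|\le\eta$ means $-\eta\sigma\le v\le\eta\sigma$.

The *label* of a configuration $C$ is

$$\ell(C)=\bigl(1,\lfloor p^7s_1C_1\rfloor,\dots,\lfloor p^7s_dC_d\rfloor\bigr).$$

Since $0\le s_jC_j\le1$, there are at most $(p^7+1)^d$ labels. Prescribing the label amounts to imposing integer lower and upper bounds on each $C_j$. By (T1) we can therefore optimize a linear function over the configurations with a given label. In particular, we can list all labels, with one configuration for each, in time $p^{O(d)}L^{O(1)}$.

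Put $\ell(x)=\sum_Cx_C\ell(C)$, and for a label $g$ put $x(g)=\sum_{C:\ell(C)=g}x_C$. The first coordinate of a label is 1, and each of the others, divided by $p^7$, is within $p^{-7}$ of the corresponding $s_jC_j$. Hence, for $x,x'\in\mathbb R^{\mathcal C}_{\ge0}$,

$$\ell(x)=\ell(x')\quad\Longrightarrow\quad |x|=|x'|\ \text{ and }\ \|Ax-Ax'\|\le \|x-x'\|_1/p^7. \tag{1}$$

Call a sequence or set of labels $g_1,\dots,g_k$ *$\lambda$-free* if no nonzero $u\in\mathbb Z^k$ with $\|u\|_\infty\le\lambda$ satisfies $\sum_iu_ig_i=0$.

**Lemma 2.1** *The length $k$ of a 1-free sequence satisfies $k<p$ and $2^k\le p^{18d}$. A $p$-free sequence has length at most $18d$.*

Proof: For a $\lambda$-free sequence of length $k$, the combinations with coefficients in $\{0,\dots,\lambda\}$ are pairwise distinct. Their entries lie in $\{0,\dots,k\lambda p^7\}$, so

$$(\lambda+1)^k\le(k\lambda p^7+1)^{d+1}.$$

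For $\lambda=1$ and $k\le p$ this gives $2^k\le(p^8+1)^{d+1}\le p^{18d}$. Since $18d\log_2p\le18d\sqrt p<p$, the case $k=p$ is impossible. Subsequences of 1-free sequences are 1-free, so $k>p$ is impossible too.

A $p$-free sequence is 1-free. Thus $k<p$, and $(p+1)^k\le(p^9+1)^{d+1}\le(p+1)^{18d}$. □

Let $H$ be a nonempty set of labels, and let $\mathcal C_H$ be the set of configurations with label in $H$. We associate with $H$ a subset $G$ and a linear map $\phi$, in three steps.

First, choose greedily an inclusion-maximal 1-free set $G\subseteq H$. For $h\in H\setminus G$, the set $G\cup\{h\}$ has a nontrivial relation with coefficients in $\{-1,0,1\}$. This relation involves $h$, because $G$ is 1-free. So for every $h\in H$ we can fix a vector $c(h)\in\{-1,0,1\}^G$ with

$$h=\sum_{g\in G}c_g(h)\,g. \tag{2}$$

For $h\in G$ we take a unit vector.

Second, choose greedily an inclusion-maximal $p$-free set $F\subseteq G$, and let $r=|F|\le18d$. For every $h\in G\setminus F$, maximality gives a vector $u^h\in\mathbb Z^G$, supported on $F\cup\{h\}$, with

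$$u^h_h\ne0,\qquad\|u^h\|_\infty\le p,\qquad\sum_{g\in G}u^h_g\,g=0. \tag{3}$$

These $|G|-r$ vectors are linearly independent. Let $V\subseteq\mathbb R^G$ be their span.

Third, use the Hermite normal form [24, Chapter 5] to compute a unimodular $|G|\times|G|$ matrix whose last $r$ rows are orthogonal to $V$. Let $M$ consist of these rows. Then $\ker M=V$ and $M\mathbb Z^G=\mathbb Z^r$, and integer preimages under $M$ can be computed in polynomial time. For $x$ supported on $\mathcal C_H$ define

$$\phi(x)=\sum_{C\in\mathcal C_H}x_C\,Mc(\ell(C))\in\mathbb R^r .$$

If $x$ is integral, then so is $\phi(x)$.

By Lemma 2.1, each search for a relation examines at most $3^{|G|+1}=p^{O(d)}$ or $(2p+1)^{r+1}=p^{O(d)}$ vectors. So the construction takes time $p^{O(d)}$, and $M$ has encoding length $p^{O(1)}$.

**Lemma 2.2** *Let $x\ge0$ be a rational vector supported on $\mathcal C_H$ with at most $p^2$ nonzero entries. Suppose that $\phi(x)\in\mathbb Z^r$ and that $x(g)\ge p^3$ for all $g\in G$. Then we can compute a packing $z$ with $|z|=|x|$ and $\|Az-Ax\|\le3/p^4$, in time polynomial in $p$, $L$ and the encoding length of $x$.*

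Proof: Let $f=x-\lfloor x\rfloor$ and $t=\sum_Cf_C\,c(\ell(C))\in\mathbb R^G$. Then $\|t\|_\infty\le\|f\|_1\le p^2$, and (2) gives $\sum_gt_g\,g=\ell(f)$. Moreover,

$$Mt=\phi(x)-\phi(\lfloor x\rfloor)\in\mathbb Z^r.$$

Choose $t'\in\mathbb Z^G$ with $Mt'=Mt$. Then $t'-t\in V$, say $t'-t=\sum_h\alpha_hu^h$. After subtracting the integer vector $\sum_h\lfloor\alpha_h\rfloor u^h$ from $t'$, we may assume that $0\le\alpha_h<1$ for all $h$. By (3) and $|G|<p$,

$$\|t'\|_\infty\le2p^2\qquad\text{and}\qquad\sum_gt'_g\,g=\ell(f).$$

Start with the packing $\lfloor x\rfloor$. For each $g\in G$, add $t'_g$ bins with label $g$ if $t'_g\ge0$, and otherwise remove any $-t'_g$ bins with label $g$. The removal is possible because $\lfloor x\rfloor$ has at least $p^3-p^2\ge2p^2$ such bins.

The resulting packing $z$ satisfies $\ell(z)=\ell(\lfloor x\rfloor)+\ell(f)=\ell(x)$ and $\|z-x\|_1\le p^2+2p^2|G|\le3p^3$. Now apply (1). □

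### 2.2 Packing $q$ Copies of a Demand Vector

Let an integer $m\ge1$ and a vector $b\in\mathbb Q^d$ be given. In this subsection $L$ includes their encoding length. For $H$, $G$, $\phi$ as above and $g\in G$, consider the mixed integer program

$$\mathrm{MIP}(H,g):\qquad |y|=m,\quad Ay\ge b,\quad y(g)\ge1,\quad\phi(y)\in\mathbb Z^r,\quad y\in\mathbb R_{\ge0}^{\mathcal C_H}.$$

**Lemma 2.3** *In time $p^{O(d)}L^{O(1)}$ we can decide whether $\mathrm{MIP}(H,g)$ is feasible and, if it is, find a rational solution with at most $p$ nonzero entries.*

Proof: For $C\in\mathcal C_H$ let

$$\psi(C)=\bigl(C,\ \chi(C),\ Mc(\ell(C))\bigr)\in\mathbb Z^{d+1+r},$$

where $\chi(C)=1$ if $\ell(C)=g$ and $\chi(C)=0$ otherwise. Let $P$ be the convex hull of these points, and let

$$Q=\{(a,\alpha,v)\in mP:\ a\ge b,\ \alpha\ge1\}.$$

Let $Q'$ be the projection of $Q$ onto the last $r$ coordinates. The map $y\mapsto(Ay,y(g),\phi(y))$ sends $\{y\in\mathbb R_{\ge0}^{\mathcal C_H}:|y|=m\}$ onto $mP$. So the program is feasible exactly when $Q'$ contains an integer point. The vertices of $P$, and hence those of $Q$ and $Q'$, have encoding length polynomial in $p$ and $L$.

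The last $r+1$ coordinates of $\psi(C)$ depend only on $\ell(C)$. We can therefore optimize over $P$ with one application of (T1) per label. By (T2) we can separate over $P$, and thus over $Q$. By (T2) again we can optimize over $Q$, and thus over $Q'$. A third application lets us separate over $Q'$. This is a constant number of polynomial reductions. As $r\le18d$, (T3) finds a point $v\in Q'\cap\mathbb Z^r$, or shows that none exists, within the stated time.

Given $v$, use (T2) to find a point $(a,\alpha,v)\in Q$, and to write $(a,\alpha,v)/m$ as a convex combination of at most $d+r+2\le p$ vertices of $P$. Each vertex is some $\psi(C)$, and its first $d$ coordinates identify $C$. Multiplying the coefficients by $m$ gives $y$. □

Lemma 2.2 needs many bins of every label in $G$. The next procedure either obtains them, or finds a label that can be discarded.

**Procedure** COPIES$(m,b)$

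1. If $m=0$, return the empty packing when $b\le0$, and fail otherwise. If $m\ge 1$, let $H$ be the set of all labels.
2. If $H=\emptyset$, fail. Otherwise construct $G$ and $\phi$ for $H$, and solve $\mathrm{MIP}(H,g)$ for every $g\in G$.
3. If some $\mathrm{MIP}(H,g)$ is infeasible, delete this $g$ from $H$ and go to Step 2.
4. List the $|G|<p$ solutions, repeating one of them until the list has exactly $p$ members $y^1,\dots,y^p$. Apply Lemma 2.2 to $x=p^3(y^1+\dots+y^p)$ and return the result.

**Lemma 2.4** *For an integer $m\ge 0$, COPIES$(m,b)$ runs in time $p^{O(d)}L^{O(1)}$. Any packing $z$ that it returns satisfies $|z|=qm$ and $Az\ge qb-3\sigma/p^4$. It does not fail if some packing $z^*$ satisfies $|z^*|=m$ and $Az^*\ge b$.*

Proof: The case $m=0$ is clear, so let $m\ge1$. Every round but the last deletes a label. Hence there are $p^{O(d)}$ rounds, and the time bound follows from Lemma 2.3.

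In Step 4 the vector $x$ has at most $p^2$ nonzero entries, $\phi(x)$ is integral, and $x(g)\ge p^3$ for every $g\in G$. So Lemma 2.2 applies. Since $|x|=qm$ and $Ax\ge qb$, the returned packing has the stated properties.

Now suppose that $z^*$ exists. We claim that $H$ always contains every label used by $z^*$. This is true initially. Suppose it is true at the start of a round, and that $z^*$ uses the label $g\in G$. Then $z^*(g)\ge1$ and $\phi(z^*)\in\mathbb Z^r$, because $z^*$ is integral. Thus $z^*$ solves $\mathrm{MIP}(H,g)$, and $g$ is not deleted. This proves the claim. As $m\ge1$, the set $H$ never becomes empty. □

### 2.3 Packing a Single Instance

The next lemma is used only in the analysis.

**Lemma 2.5** *For every packing $z$ there are packings $z^0$ and $z^1$ with*

$$|z^0|<p^5,\qquad|z^0|+q|z^1|=|z|,\qquad\|A(z^0+qz^1)-Az\|\le1/p.$$

Proof: We first find packings $z'$ and $z''$ with

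$$|z'|<p,\qquad|z'|+2|z''|=|z|,\qquad\|A(z'+2z'')-Az\|\le p^{-5}. \tag{4}$$

As long as at least $p$ bins of $z$ remain, take any $p$ of them. By Lemma 2.1 their labels do not form a 1-free sequence. So these bins contain two disjoint collections $X$ and $Y$, not both empty, with $\ell(X)=\ell(Y)$. By (1), $|X|=|Y|$ and $\|AX-AY\|\le p^{-6}$. Remove $X$ and $Y$ and repeat. This splits $z$ into pairs $(X_1,Y_1),\dots,(X_k,Y_k)$ and a remainder $z'$ with $|z'|<p$.

Let $v_i=AX_i-AY_i$. The polytope $\{\xi\in[-1,1]^k:\sum_i\xi_iv_i=0\}$ contains $0$ and is defined by $d$ equations besides the bounds. So it has a vertex with at most $d$ coordinates outside $\{-1,1\}$. Rounding these to the nearer of $-1$ and $1$ gives signs $\xi_i$ with

$$\Bigl\|\sum_i\xi_iv_i\Bigr\|\le dp^{-6}\le p^{-5}.$$

Let $z''$ consist of the $X_i$ with $\xi_i=1$ and the $Y_i$ with $\xi_i=-1$. Then $A(z'+2z'')-Az=\sum_i\xi_iv_i$, which proves (4).

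Apply the same step to $z''$, and continue for $\log_2q$ steps in total. The remainder and the error of step $i=0,1,\dots$ are counted $2^i$ times. Let $z^0$ be the sum of the remainders with these weights, and let $z^1$ be the last packing $z''$. Then $|z^0|<pq=p^5$, and the total error is at most $qp^{-5}=1/p$. □

We guess $z^0$ through the vector $\ell(z^0)$. For $0\le i<p^5$ let $\mathcal A_i$ be the set of vectors $\ell(w)$, where $w$ is a packing with $i$ bins. Then $|\mathcal A_i|\le(p^{12}+1)^d$. We have $\mathcal A_0=\{0\}$, and $\mathcal A_{i+1}$ is obtained by adding each label to each vector of $\mathcal A_i$. So dynamic programming computes all these sets, with one witness packing $w$ for every vector, in time $p^{O(d)}L^{O(1)}$.

To *test* a number $m$ of bins, go through all witnesses $w$ for which $(m-|w|)/q$ is a nonnegative integer, and call

$$\text{COPIES}\left(\frac{m-|w|}{q},\ \frac{N-Aw-2\sigma/p}{q}\right).$$

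If some call returns a packing $z$, the test succeeds with output $w+z$.

**Lemma 2.6** *An $\varepsilon$-solution can be computed in time $p^{O(d)}L^{O(1)}$.*

Proof: By Lemma 2.4, the output of a successful test has $m$ bins and satisfies

$$A(w+z)\ge N-(2/p+3/p^4)\sigma\ge N-3\sigma/p.$$

So its unpacked objects have total length at most $3d/p\le\varepsilon$.

We show that the test succeeds whenever $m\ge OPT$. Pad an optimum solution with empty bins until it has $m$ bins, and apply Lemma 2.5. Let $w$ be the witness for $\ell(z^0)$. By (1), $|w|=|z^0|$ and $\|Aw-Az^0\|\le2p^5/p^7\le1/p$. Hence $|z^1|=(m-|w|)/q$ and

$$qAz^1\ge N-Az^0-\sigma/p\ge N-Aw-2\sigma/p.$$

By Lemma 2.4 the call for $w$ does not fail.

Now use bisection. Maintain integers $m_0<m_1$ such that $m_0<OPT$ and we know a packing with $m_1$ bins that leaves length at most $\varepsilon$ unpacked. Initially $m_0=0$ and $m_1=n$. Test $m=\lfloor(m_0+m_1)/2\rfloor$, and set $m_1=m$ on success and $m_0=m$ on failure. After $O(\log n)$ tests we have $m_1=m_0+1\le OPT$. □

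### 2.4 Reducing the Size of the Instance

Lemma 2.6 already gives the time bound $(d/\varepsilon)^{O(d)}L^{O(1)}$. We now confine the dependence of the operation count on $L$ to a single solution of LP.

Define integers

$$D_0=1,\qquad D_{i+1}=\frac d\varepsilon\Bigl((D_i+1)^{2d+1}+1\Bigr)\quad(i=0,\dots,d).$$

Since $D_{i+1}+1\le(3d/\varepsilon)(D_i+1)^{2d+1}$, we have $\log D_{d+1}\le d^{O(d)}\log(2/\varepsilon)$. One of the $d+1$ disjoint intervals $[1/D_{i+1},1/D_i)$ contains no object length. Fix such an $i$, and put

$$D=D_i,\qquad K=(D+1)^{2d+1},\qquad\delta=\frac1{D_{i+1}}=\frac{\varepsilon}{d(K+1)}.$$

Every object is either *large*, with length at least $1/D$, or *small*, with length less than $\delta$.

Let $x^*$ be a basic optimum solution of LP. It has at most $d$ nonzero entries. Define the packing $\bar x$ by

$$\bar x_C=\max\{0,\lfloor x^*_C\rfloor-K\}.$$

Let $\tilde I$ be the set of objects that $\bar x$ leaves unpacked, and let $\mu=|x^*|-|\bar x|$. The vector $x^*-\bar x\ge0$ covers $\tilde I$, so $\tilde I$ has total length at most $\mu$. Since $|x^*|\le OPT\le\sum_C\lceil x^*_C\rceil$, we also have

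$$\lceil\mu\rceil\le OPT-|\bar x|\le d(K+1). \tag{5}$$

**Lemma 2.7** *The large objects of $\tilde I$ fit into $OPT-|\bar x|$ bins.*

Proof: Let $\mathcal B$ be the set of configurations without small objects. Each has at most $D$ objects, so $|\mathcal B|\le(D+1)^d$. Consider the system

$$y\in\mathbb R_{\ge0}^{\mathcal B},\qquad|y|\le OPT,\qquad(Ay)_j\ge n_j\ \text{ for all large types }j.$$

Deleting the small objects from an optimum solution of IP gives an integer solution of this system. Deleting them from the configurations of $x^*$ and $\bar x$ gives vectors $y^*$ and $\bar y$, and $y^*$ is a real solution.

Apart from the nonnegativity constraints, the system has at most $d+1$ rows, and its columns have $\ell_1$-norm at most $D+1$. By Hadamard's inequality its subdeterminants are at most $(D+1)^{d+1}$ in absolute value. By (T4) there is an integer solution $y$ with $\|y-y^*\|_\infty\le K$.

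For each $B\in\mathcal B$, either $\bar y_B=0$ or $\bar y_B\le y^*_B-K\le y_B$. Therefore $y-\bar y$ is a packing. It has at most $OPT-|\bar x|$ bins and covers the large objects of $\tilde I$. □

By (5), $\tilde I$ contains at most $Dd(K+1)$ large objects. To shorten the encoding of their lengths, append the capacity 1 to the vector of large lengths and apply (T5) with bound $D+2$. Dividing by the new capacity gives new lengths in $(0,1]$.

A collection of at most $D+1$ large objects fits into a bin under the new lengths exactly when it does under the old ones. No collection of $D+1$ large objects fits, so the two sets of configurations coincide. An integer vector $v\ge0$ has total length at most $\varepsilon$ exactly when $v/\varepsilon$ is a configuration, so the $\varepsilon$-solutions coincide too.

With the new lengths, the large objects of $\tilde I$ form an instance of encoding length $(d/\varepsilon)^{O(d)}$. Lemma 2.6 finds an $\varepsilon$-solution for it in time $(d/\varepsilon)^{O(d)}$. If there are no large objects, we take the empty packing.

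Return to the original lengths, and add empty bins if there are fewer than $\lceil\mu\rceil$. By Lemma 2.7 and (5), the resulting number $\tilde m$ of bins satisfies

$$\mu\le\tilde m\le OPT-|\bar x|\le d(K+1). \tag{6}$$

Delete any surplus objects, so that these bins contain only objects of $\tilde I$. Then take the small types in turn. For each type, go through the bins and put as many objects as fit into each, until the type is exhausted.

We carry out both operations on groups of identical bins. For each type, at most one group has to be split, and it is split into at most three groups. So the number of operations is polynomial in $d$ and the initial number of groups.

**Lemma 2.8** *The objects of $\tilde I$ that are not in these $\tilde m$ bins have total length at most $\varepsilon$.*

Proof: If all small objects are packed, the claim holds because we used an $\varepsilon$-solution for the large ones. Otherwise every bin is filled to more than $1-\delta$. By (6), all unpacked objects together, large and small, then have length at most

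$$\mu-\tilde m(1-\delta)\le\tilde m\delta\le\varepsilon. \qquad\square$$

### 2.5 The Complete Algorithm

**Algorithm** ALMOSTPACK$(I,\varepsilon)$

**Input:** Lengths $s_1,\dots,s_d$, multiplicities $n_1,\dots,n_d$, and a positive integer $1/\varepsilon$.

1. Compute a basic optimum solution $x^*$ of LP.
2. Compute $D$, $K$, the packing $\bar x$ and the remaining objects $\tilde I$.
3. Shorten the encoding of the large lengths by (T5). Compute an $\varepsilon$-solution for the large objects of $\tilde I$ by Lemma 2.6.
4. Add empty bins to this solution until it has at least $\lceil\mu\rceil$ bins. Delete surplus objects and insert the small objects of $\tilde I$ greedily.
5. Output the bins of $\bar x$, the bins of Step 4, and one further bin with all objects that are still unpacked.

**Theorem 2.1** *Let $1/\varepsilon$ be a positive integer. On every cutting stock instance with $d$ object types, ALMOSTPACK packs all objects into at most $OPT$ bins and one further bin of load at most $\varepsilon$. It is deterministic, solves LP once, and performs $(d/\varepsilon)^{O(d)}$ further arithmetic operations. Its bit complexity is $(d/\varepsilon)^{O(d)}L^{O(1)}$. In particular, a solution of value at most $OPT+1$ can be computed in time $d^{O(d)}L^{O(1)}$.*

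Proof: By (6), Steps 2–4 use $|\bar x|+\tilde m\le OPT$ bins. By Lemma 2.8 the last bin has load at most $\varepsilon\le1$.

By Section 2.4, Steps 2–5 take $(d/\varepsilon)^{O(d)}$ arithmetic operations, counting comparisons and roundings. The numbers involved have $(d/\varepsilon)^{O(d)}L^{O(1)}$ bits.

The dual of LP has $d$ variables, and its separation problem is an integer program in $d$ variables. So Step 1 takes time $d^{O(d)}L^{O(1)}$ by (T1) and the ellipsoid method [10, Section 6.5]. The last assertion is the case $\varepsilon=1$. □

Step 1 is also the first step of the algorithm in [18], where its cost is bounded by $d^{O(d)}\log^7n$ using [17]. With the same accounting, ALMOSTPACK with $\varepsilon=1$ runs in time $d^{O(d)}\log^7n$.

## 3 Several Resources and Lower Bounds

In the version with *several resources*, also called high-multiplicity vector packing, the input contains a rational matrix $W$ with $d$ nonzero columns, entries in $[0,1]$, and any number of rows. The configurations are the vectors $C\in\mathbb Z^d_{\ge0}$ with $WC\le\mathbf 1$.

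**Theorem 3.1** *With several resources, a solution of value at most $OPT+1$ can be computed deterministically in time $d^{O(d)}L^{O(1)}$.*

Proof: Put $s_j=\max_iW_{ij}$. Sections 2.1–2.3 use only three properties of $\mathcal C$:

- It contains the zero vector and the unit vectors.
- Every $C\in\mathcal C$ satisfies $0\le s_jC_j\le1$.
- It is the set of integer solutions of a given linear system in $d$ variables.

All three hold here. Lemma 2.6 with $\varepsilon=1$ therefore gives at most $OPT$ bins and a vector $v$ of unpacked objects with $\sum_js_jv_j\le1$. Then $Wv\le\mathbf1$, so these objects fit into one bin. □

The lower bounds rest on two known consequences of ETH. First, Partition with $k$ numbers cannot be solved in time $2^{o(k)}$ times a polynomial in the input length [12]. Second, no $2^{o(k\log k)}$-time algorithm decides whether $Ey=e$ has a nonnegative integer solution, where $E$ is a 0/1 matrix with $k$ rows and $O(k\log k)$ columns, $e\in\mathbb Z_{\ge0}^k$, and $\|e\|_\infty=O(k\log k)$ [20].

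**Theorem 3.2** *Under ETH, no algorithm computes solutions of value at most $OPT+1$*

*(a) for cutting stock in time $2^{o(d)}L^{O(1)}$, or*

*(b) for the version with an unrestricted number of resources in time $2^{o(d\log d)}L^{O(1)}$.*

Proof: (a) We use the standard digit encoding for unbounded knapsack problems. Let positive integers $a_1,\dots,a_k$ with even sum $2T$ be given. Put

$$\beta=2kT+1,\qquad\Gamma=k\beta^{k+1}+\sum_{i=1}^k\beta^i+T.$$

For each $i$ create two types, of lengths $(\beta^{k+1}+\beta^i+a_i)/\Gamma$ and $(\beta^{k+1}+\beta^i)/\Gamma$, each with multiplicity $\Gamma$. Then $d=2k$, and the total length is $2\Gamma$.

A bin holds at most $k$ objects, so adding their numerators in base $\beta$ produces no carries. Hence a bin is completely full exactly when it contains one object for each $i$ and the chosen numbers $a_i$ sum to $T$.

If a partition exists, we use $\Gamma$ copies of each of two complementary full bins, and $OPT=2\Gamma$. Otherwise every bin has load at most $1-1/\Gamma$, and $OPT\ge2\Gamma^2/(\Gamma-1)>2\Gamma+2$. An $OPT+1$ algorithm distinguishes the two cases.

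(b) We may assume that $k\ge2$, that $e\ne0$, and that $E$ has no zero column. The coordinate sum $m$ of any solution then lies between $\|e\|_\infty$ and $\|e\|_1$. We try each such $m$.

Create $2k$ types with multiplicities $(e,m\mathbf1-e)$. Allow as configurations the unit vectors and all 0/1 vectors dominated by $(a,\mathbf1-a)$ for some column $a$ of $E$. There are $km$ objects. A bin holds at most $k$ of them, and exactly $k$ only if its configuration is some $(a,\mathbf1-a)$. So at least $m$ bins are needed, and $m$ bins suffice exactly when $Ey=e$ has a nonnegative integer solution with coordinate sum $m$.

Take two copies of this instance on disjoint types, and forbid bins that mix the copies. Now $d=4k$, and the optimum is $2m$ if such a solution exists and at least $2m+2$ otherwise. The configurations are described by the constraints $C_j\le1$ together with $\sum_{j\in S}C_j/(|S|-1)\le1$ for every forbidden set $S$ of types. Every forbidden set has $|S|\ge2$. This description has length $L=2^{O(k)}$, so an algorithm as in (b) would decide the system in time $2^{o(k\log k)}$. □

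Under ETH, the exponent in Theorem 3.1 is thus optimal up to a constant factor. For a single resource, we leave open whether the factor $d^{O(d)}$ can be reduced to $2^{O(d)}$.
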